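# The Constrained Shortest Path Tour Problem: Hardness with Few Nodes and a $2^{O(n\log^5 n)}$ Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The constrained shortest path tour problem asks for a shortest path, in a directed graph with non-negative arc lengths, that visits given disjoint node subsets in order and respects the arc capacities. Ferone, Festa, Guerriero and Laganà proved that it is **NP**-complete. We study its complexity as a function of the number $n$ of nodes.

We strengthen their theorem by reducing 3-SAT with $M$ literal occurrences, in polynomial time, to an instance with only $O(M/\log M)$ nodes. The instance has unit capacities and singleton subsets, and only its feasibility matters. Hence a $2^{o(n\log n)}$-time algorithm for the problem would solve 3-SAT in time $2^{o(M)}$.

We also solve the general problem deterministically in time $2^{O(n\log^5 n)}$, up to a factor polynomial in the input size. This limits how far the number of nodes in any such reduction can be lowered. The algorithm rests on a structural result: an inclusion-minimal system of arc-disjoint paths joining $k$ pairs on $n$ nodes has carving width $O((n+k)\log^4(n+k))$.

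**Keywords:** *Shortest path problems, Arc-disjoint paths, Computational complexity, Exact exponential algorithms, Dynamic programming.*

## 1 Introduction

In the constrained shortest path tour problem ($\mathcal{CSPTP}$), one seeks a shortest path between two nodes of a directed graph that meets disjoint node subsets $T_1,\dots,T_N$ in this order and uses no arc more often than its capacity. Without capacities the problem is polynomially solvable [12]. Ferone, Festa, Guerriero and Laganà [11] introduced the constrained version and proved it **NP**-complete for unit capacities. Branch & Bound methods are given in [10, 11].

The $\mathcal{CSPTP}$ is closely related to the arc-disjoint paths problem, which is **NP**-complete for two pairs [13]. Amiri et al. [3] deduced that routing through one waypoint, that is, the case $N=3$, is already hard. Bentert et al. [4] extended the hardness of disjoint paths to every constant congestion, by a linear-size reduction from 3-SAT.

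These results leave a wide gap in terms of the number $n$ of nodes. On the hardness side, the reductions spend at least one node per clause, so they give no evidence against a $2^{O(n)}$ algorithm. Superexponential conditional lower bounds for disjoint paths are known in terms of the number of pairs [7] and the pathwidth [16], but those instances have far more nodes than the parameter. On the algorithmic side, a tour may revisit nodes many times, so the usual dynamic program over node subsets does not apply. For unit capacities one can use subsets of the $m$ arcs instead, which takes time $2^{\Theta(n^2)}$ on dense graphs. We know of no earlier $2^{o(n^2)}$ bound for unrestricted $N$.

This paper narrows the gap to a polylogarithmic factor in the exponent. Its contributions are:

- a reduction from 3-SAT with $M$ literal occurrences to the $\mathcal{CSPTP}$ on $O(M/\log M)$ nodes (Theorem 1);
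- a near-linear bound on the carving width of minimal systems of arc-disjoint paths (Theorem 6);
- an exact algorithm whose exponential factor is $2^{O(n\log^5n)}$, for arbitrary subsets, capacities and non-negative lengths (Theorem 10).

All three theorems are unconditional. Under the Exponential Time Hypothesis (ETH) [14], the first excludes time $2^{o(n\log n)}$. Since recently announced subexponential algorithms [22] call that hypothesis into question, Corollary 11 states the consequences as direct implications for 3-SAT.

Several ingredients come from earlier work. In the reduction, grouping logarithmically many bits is in the spirit of [9, 16], the grid with split cells is that of Chitnis [7], and lines with directions in convex position come from lower bounds for distance and reachability preservers [1, 8]. We use the lines to let many grids share their nodes.

In the structural result, the plan of rerouting through an Eulerian subgraph so as to free a cycle follows Cavallaro, Kawarabayashi and Kreutzer [6]. Splitting the arcs at random and spending one part on each round of the cut-matching game [15, 17] follows Rao and Zhou [18]. Random intermediate destinations are due to Valiant [21], and the Local Lemma is used to select disjoint paths as in [5].

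Section 2 defines the problem and describes the reduction. Section 3 presents the structural result and the algorithm. Section 4 concludes. All proofs are collected in Appendix A.

## 2 Problem description

We write $[q]=\{1,\dots,q\}$. An instance of the $\mathcal{CSPTP}$ consists of:

- a directed graph $G=(V,A)$ with $n$ nodes, without loops or parallel arcs;
- a rational length $c_{ij}\ge0$ and an integer capacity $u_{ij}\ge1$ for each arc $(i,j)$;
- disjoint nonempty subsets $T_1,\dots,T_N\subseteq V$, with $N\ge2$, an origin $s\in T_1$ and a destination $d\in T_N$.

As in [11], a *path* may repeat nodes. We also allow paths with no arcs. A feasible tour is a concatenation $P_1\oplus\dots\oplus P_{N-1}$, where $P_h$ leads from $i_h\in T_h$ to $i_{h+1}\in T_{h+1}$, $i_1=s$, $i_N=d$, and each arc $(i,j)$ is traversed at most $u_{ij}$ times in total. The goal is a feasible tour of minimum length.

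**Theorem 1.** *A 3-CNF formula with $M\ge2$ literal occurrences can be transformed in polynomial time into a $\mathcal{CSPTP}$ instance with $O(M/\log M)$ nodes, unit capacities and singleton subsets, which is feasible if and only if the formula is satisfiable.*

*Proof:* See Appendix A.

The same hardness holds for finding a shortest tour in a complete digraph: give length 0 to the arcs of the instance and length 1 to all other arcs. The rest of this section describes the transformation.

### 2.1 Words and blocks

We may assume that every variable occurs at most three times. To achieve this, replace the occurrences of each repeated variable by new variables joined in a cycle of implications. This at most triples $M$. We may also assume that $M$ exceeds a suitable constant. Put
$$\ell=\lfloor(\log_2M)/100\rfloor,\qquad q=2^\ell,$$
so that $q^{100}\le M<q^{200}$.

**Lemma 2.** *One can compute in polynomial time partitions $\mathcal B_0,\dots,\mathcal B_{200}$ (into* blocks*) and $\mathcal W_0,\dots,\mathcal W_{201}$ (into* words*) of the set of occurrences such that:*

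1. *each $\mathcal B_j$ has $O(M/q^2)$ blocks, each of size at most $q^2$;*
2. *each $\mathcal W_j$ has $O(M/\ell)$ words, each of size at most $\ell$;*
3. *$\mathcal W_j$ and $\mathcal W_{j+1}$ both refine $\mathcal B_j$;*
4. *the occurrences of any variable lie in one word of $\mathcal W_0$, and those of any clause lie in one word of $\mathcal W_{201}$.*

Members of different partitions are regarded as distinct objects. A block $B\in\mathcal B_j$ has *stage* $j$. The words of $\mathcal W_j$ inside $B$ are its *row words*, and those of $\mathcal W_{j+1}$ are its *column words*. A word of $\mathcal W_0$ or $\mathcal W_{201}$ thus belongs to one block. Every other word is a column word of one block and a row word of a block of the next stage. We call two such blocks *adjacent*.

For each word, number the assignments of truth values to its occurrences by distinct elements of $[q]$. Here the value of an occurrence means the value given to its variable. A number is *admissible* if it denotes an assignment and, in addition:

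- for a word of $\mathcal W_0$, occurrences of the same variable receive the same value;
- for a word of $\mathcal W_{201}$, all clauses in the word are satisfied.

Numbers for a row word $x$ and a column word $y$ of a block are *compatible* if both are admissible and their assignments agree on $x\cap y$. A *valuation* gives each word $z$ a number $a(z)\in[q]$ so that all these pairs are compatible.

In a valuation, each occurrence receives the same value in all the partitions $\mathcal W_j$. Hence the formula is satisfiable if and only if a valuation exists.

### 2.2 The grid of a block

Fix a linear order of all words. The grid of a block is made of *lanes*. A horizontal lane consists of $q$ consecutive rows, and a vertical lane of $q$ consecutive columns. These are its *tracks*, numbered $1,\dots,q$ downwards or rightwards.

Each word $z$ of the block has two *main* lanes $z^+,z^-$ and two *helper* lanes $z^<,z^>$. For a row word, the main lanes are horizontal and the helper lanes are vertical. For a column word the roles are exchanged. In each direction, the lanes of type $z^<$ come first, the main lanes next, and the lanes of type $z^>$ last. Main lanes follow the order of the words, with $z^+$ before $z^-$.

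A cell on track $\alpha$ of one lane and track $\beta$ of a perpendicular lane is *open* or *closed* according to the following table.

| Lanes | The cell is open when |
|---|---|
| $x^+$ and $y^+$ ($x$ a row word, $y$ a column word) | $\alpha,\beta$ are compatible |
| $z^+$ and $z^<$, or $z^-$ and $z^>$ | $\alpha+\beta=q+1$ |
| $z^-$ and $z^<$, or $z^+$ and $z^>$ | $\alpha=\beta$ |
| any other two lanes | always |

A closed cell consists of an in-node, an out-node and an arc from the former to the latter. An open cell is one node playing both roles. Arcs lead from the out-node of each cell to the in-nodes of its right and lower neighbours.

The *entrance* of a track is the in-node of its first cell, and its *exit* is the out-node of its last cell. A *traversal* of a lane is a path from one of its entrances to one of its exits.

**Lemma 3.** *Consider the grid of a block.*

1. *Suppose its words have compatible numbers $a(z)$. Then the straight traversals along track $a(z)$ of $z^+,z^>$ and track $q+1-a(z)$ of $z^-,z^<$ are arc-disjoint.*
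2. *Given arc-disjoint traversals of all lanes, there are compatible numbers $a(z)$ such that the traversal of $z^+$ visits track $a(z)$ and that of $z^-$ visits track $q+1-a(z)$.*

A grid is acyclic and has at most $4q^3$ rows and $4q^3$ columns. It therefore has at most $L=32q^6$ nodes. Put $R=L^6$.

### 2.3 Sharing nodes between grids

**Lemma 4.** *Given at most $R=L^6$ simple acyclic digraphs with at most $L$ nodes each, one can construct in polynomial time a simple acyclic digraph on $4R$ nodes that is an arc-disjoint union of copies of them. Moreover, every path between two nodes of a copy uses only arcs of that copy.*

**Lemma 5.** *The blocks of each stage $j$ can be divided in polynomial time into at most $|\mathcal B_j|/R+2q^4R+1$ groups of at most $R$ blocks, so that between any two groups there is at most one pair of adjacent blocks.*

The instance of Theorem 1 is built by the following operations.

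- Apply Lemma 4 to the grids of each group, using disjoint node sets for different groups.
- For each word $z$ that belongs to two blocks, each sign and each $\alpha\in[q]$, add a *link*. This is an arc from the exit of track $\alpha$ of $z^\pm$ in the earlier block to the entrance of track $\alpha$ of $z^\pm$ in the later block.
- Create one *request* for each helper lane. Also create one request for each word $z$ and each sign, covering the one or two lanes called $z^\pm$. Number the requests $1,\dots,k$.
- For request $i$, add a node $s_i$ with arcs to all entrances of its first lane, and a node $t_i$ with arcs from all exits of its last lane.
- Add the arcs $(t_i,s_{i+1})$ for $i<k$. Set $T_{2i-1}=\{s_i\}$, $T_{2i}=\{t_i\}$, $s=s_1$ and $d=t_k$. All capacities are 1, and the lengths are immaterial.

## 3 Solution approach

### 3.1 Irreducible routings

In this subsection digraphs may have parallel arcs, and a digraph on $V$ is identified with its arc set. For $X\subseteq V$, let $\delta_F^+(X)$ and $\delta_F^-(X)$ be the numbers of arcs of $F$ leaving and entering $X$. Put $\delta_F=\delta_F^++\delta_F^-$.

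A *routing* of pairs $(s_1,t_1),\dots,(s_k,t_k)$ is a family of paths, one from each $s_i$ to $t_i$, that together use no arc twice. Terminals may coincide. A routing with arc set $F$ is *irreducible* if every routing of the same pairs in $F$ uses all of $F$.

A *carving* [20] is obtained by splitting $V$ into two nonempty parts and continuing recursively until only singletons remain. Its *width* in $F$ is the maximum of $\delta_F(U)$ over all sets $U$ that arise.

**Theorem 6.** *There is an absolute constant $c$ with the following property. The arc set of every irreducible routing of $k\ge1$ pairs on $n$ nodes has a carving of width at most $c\,(n+k)\log^4(n+k)$.*

*Proof:* See Appendix A.

If no such carving exists, the proof finds a part of $F$ that can connect the terminals in any prescribed way while leaving a cycle unused. It needs three lemmas. The first is a standard splitting argument, in the style of [19].

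**Lemma 7.** *Let every node be incident with at most $2k$ arcs of $F$, and let $W$ be a positive integer. If $F$ has no carving of width at most $W+2k$, then there are integer weights $0\le\pi(v)\le2k$ with $\pi(V)=W$ and*
$$\delta_F(X)\ge\min\{\pi(X),\pi(V\setminus X)\}\qquad\text{for all }X\subseteq V.$$

A *port* is an object located at a node, and several ports may share a node. A set $\Omega$ of ports is *linked* in a digraph if, for any disjoint $U,U'\subseteq\Omega$ of equal size, there are arc-disjoint paths leading from the ports of $U$ bijectively to those of $U'$. Subsets of linked sets are linked.

**Lemma 8.** *Let $\Delta\ge0$, and let $\omega(X)$ count the ports in $X$. Suppose that $\omega(V)>8\Delta$ and*
$$\delta_D^+(X)\ge2\min\{\omega(X),\omega(V\setminus X)\}-\Delta\qquad\text{for all }X\subseteq V.$$
*Then one can discard at most $2\Delta$ ports so that the rest are linked in $D$.*

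Permutations $\sigma_1,\dots,\sigma_r$ of $\Omega$ define a *lazy walk*. In round $j$, a walker at $a$ stays there or moves to $\sigma_j(a)$, each with probability $1/2$. The next lemma is the cut-matching argument of Khandekar, Rao and Vazirani [15], in a directed form (compare [17]).

**Lemma 9.** *Let $|\Omega|=p\ge4$ be even, and let $r\ge128\ln^2p$. In each of $r$ rounds we split $\Omega$ into two halves, and an adversary returns a permutation $\sigma_j$ that exchanges them. We can choose the splits so that, from every start, the lazy walk ends at each element with probability at least $1/(2p)$.*

### 3.2 Dynamic programming

Let $k=N-1<n$ and $K=k+\lceil c\,(n+k)\log^4(n+k)\rceil$. A *state* is a nonempty set $U\subseteq V$ together with a list $\mathcal D$ of at most $K$ ordered pairs of nodes of $U$. If $|U|=1$, put $f(U,\mathcal D)=0$.

If $|U|\ge2$, a *transition* consists of a partition of $U$ into nonempty sets $U_1,U_2$ and, for each $(a,b)\in\mathcal D$, a possibly empty sequence of arcs $(v_1,w_1),\dots,(v_h,w_h)$ of $G$ running between $U_1$ and $U_2$. We require that:

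- each of the pairs $(a,v_1),(w_1,v_2),\dots,(w_h,b)$ lies within $U_1$ or within $U_2$, where for $h=0$ the only pair is $(a,b)$;
- the resulting lists $\mathcal D_1,\mathcal D_2$ of pairs in $U_1,U_2$ have at most $K$ members each;
- no arc occurs in the sequences more often in total than its capacity.

Define $f(U,\mathcal D)$ as the minimum, over all transitions, of the total length of the listed arcs plus $f(U_1,\mathcal D_1)+f(U_2,\mathcal D_2)$. An empty minimum is $+\infty$.

The algorithm returns the minimum of $f\big(V,((i_1,i_2),\dots,(i_{N-1},i_N))\big)$ over all choices $i_h\in T_h$ with $i_1=s$ and $i_N=d$.

**Theorem 10.** *The algorithm finds an optimal tour of any $\mathcal{CSPTP}$ instance $\mathcal I$ with $n$ nodes, or reports infeasibility, in deterministic time $2^{O(n\log^5n)}\,|\mathcal I|^{O(1)}$.*

*Proof:* See Appendix A.

**Corollary 11.** *Let $M$ denote the number of literal occurrences, and ignore polynomial factors in running times.*

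1. *If feasibility of the $\mathcal{CSPTP}$ with unit capacities and singleton subsets is decidable in time $2^{O(n)}$, then 3-SAT is decidable in time $2^{O(M/\log M)}$. Time $2^{o(n\log n)}$ likewise gives time $2^{o(M)}$.*
2. *If the node bound of Theorem 1 can be lowered to $o(M/\log^5M)$, then 3-SAT is decidable in time $2^{o(M)}$. A bound $O(M^{1-\varepsilon})$ with $0<\varepsilon<1$ gives time $2^{O(M^{1-\varepsilon/2})}$.*

*Proof:* See Appendix A.

## 4 Conclusions and future work

We have shown that $\mathcal{CSPTP}$ instances with $n$ nodes can encode arbitrary 3-CNF formulas of size $\Omega(n\log n)$, and that every instance can be solved with an exponential factor $2^{O(n\log^5n)}$. The algorithm is a worst-case result. It uses exponential space and large constants, and we report no experiments.

A factor $\log^4n$ separates the two exponents, and it comes entirely from Theorem 6. Whether the problem can be solved in time $2^{O(n\log n)}$ remains open.

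## Appendix A

We use the submodularity of $\delta^+$ and the following standard facts.

- **Max-flow min-cut.** Let integer supplies and absorption capacities be given at the nodes. All the supply can be sent to absorbing nodes along arc-disjoint paths if and only if $\delta^+(X)\ge\text{supply}(X)-\text{capacity}(X)$ for all $X$.
- **Chernoff's bound** [2]. A binomial variable $Y$ with mean $\theta>0$ satisfies $\Pr[Y\le\theta-x]\le e^{-x^2/(2\theta)}$ for $x>0$. In particular, $\Pr[Y<\theta/2-y]\le e^{-y}$ for $y>0$.
- **Paley–Zygmund inequality.** If $Y\ge0$ and $0<\mathbb EY^2<\infty$, then $\Pr[Y\ge\mathbb EY/2]\ge(\mathbb EY)^2/(4\,\mathbb EY^2)$.
- **Local Lemma** [2]. Consider finitely many events, each mutually independent of all events other than itself and its neighbours. If, for each event, the probabilities of it and its neighbours sum to at most $1/4$, then with positive probability no event occurs.

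### Lemma 2

*Proof:* Label the clauses by distinct numbers with 200 digits in base $q$. Let $\prec_0$ order the occurrences so that those of each variable are consecutive. Obtain $\prec_j$ from $\prec_{j-1}$ by stably sorting on the $j$-th least significant digit of the clause label. This is radix sort, so the occurrences of each clause are consecutive in $\prec_{200}$.

Cut $\prec_j$ greedily into intervals of size at most $q^2$, without splitting a variable when $j=0$ or a clause when $j=200$. These intervals form $\mathcal B_j$. All but the last have size at least $q^2-2$, which gives property 1.

Let $1\le j\le200$. The $j$-th digit divides each block of $\mathcal B_{j-1}$ into at most $q$ pieces. By stability, each piece is an interval of $\prec_j$. Hence the common refinement of $\mathcal B_{j-1}$ and $\mathcal B_j$ has at most $q|\mathcal B_{j-1}|+|\mathcal B_j|=O(M/q)$ parts. Cut each part into words of size $\ell$ and at most one smaller word. This gives $\mathcal W_j$, with at most $M/\ell+O(M/q)=O(M/\ell)$ words.

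Finally, cut each block of $\mathcal B_0$ greedily into words of size at most $\ell$ without splitting a variable. In each block, all words but one have size at least $\ell-2$. This gives $\mathcal W_0$, and $\mathcal W_{201}$ is obtained in the same way from $\mathcal B_{200}$ and the clauses. ■

### Lemma 3

*Proof:* For part 1, parallel straight traversals are disjoint. Perpendicular ones share exactly one cell, which is open by the table and so contains no arc.

For part 2, note that paths move only rightwards and downwards. A traversal therefore stays in its lane, and its track number never decreases.

A horizontal traversal $P$ and a vertical traversal $Q$ share a cell. Indeed, $Q$ starts on or above $P$ and ends on or below it, and one step from a cell above $P$ leads to a cell above or on $P$. A shared cell is open, since otherwise both paths would use its arc. Fix one shared cell for every two perpendicular lanes.

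For a word $z$, let $a^\pm$ be the track of $z^\pm$ at its shared cell with $z^<$, and $b^\pm$ its track at its shared cell with $z^>$. The order of the lanes gives $a^\pm\le b^\pm$.

Each helper meets $z^+$ before $z^-$. By the table, $z^<$ is first on track $q+1-a^+$ and then on track $a^-$. Similarly, $z^>$ is first on track $b^+$ and then on track $q+1-b^-$. Thus
$$q+1\le a^++a^-\le b^++b^-\le q+1 .$$
It follows that $a^+=b^+=:a(z)$ and $a^-=b^-=q+1-a(z)$.

All perpendicular main lanes lie between $z^<$ and $z^>$, so $z^+$ crosses them on track $a(z)$. The shared cell of $x^+$ and $y^+$ therefore has tracks $a(x),a(y)$. It is open, so these numbers are compatible. ■

### Lemma 4

*Proof:* Number the nodes of each digraph topologically by elements of $[L]$. Give the digraphs distinct labels $(a,b,v)\in[L^2]\times[L^3]\times[L]$. Map node $i$ of the digraph labelled $(a,b,v)$ to
$$(i,\ a+iv,\ b+iv^2)\in[L]\times[2L^2]\times[2L^3].$$
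The target set has $4L^6$ elements. The image of an arc $(i,j)$ has displacement $(j-i)(1,v,v^2)$ with $j>i$. The displacement determines $v$, and the tail then determines $a$ and $b$. So the copies are arc-disjoint, and their union is simple and acyclic.

Consider a path between two nodes of the copy $(a,b,v)$. Write the displacements of its arcs as $\gamma_h(1,v_h,v_h^2)$ with $\gamma_h>0$. Their sum is a multiple of $(1,v,v^2)$, so
$$\sum_h\gamma_hv_h=v\sum_h\gamma_h,\qquad\sum_h\gamma_hv_h^2=v^2\sum_h\gamma_h .$$
Hence $\sum_h\gamma_h(v_h-v)^2=0$, and every $v_h$ equals $v$. By induction along the path, every arc has label $(a,b,v)$. ■

### Lemma 5

*Proof:* Treat the stages in increasing order. Two blocks of stage $j$ *conflict* if they are adjacent to a common block of stage $j+1$, or to blocks in a common group of stage $j-1$. A block has at most $q^2$ adjacent blocks in each neighbouring stage. It therefore conflicts with at most $q^4+q^4R\le2q^4R$ others.

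Insert the blocks one at a time into a group that has fewer than $R$ members and no conflicting block. Open a new group only when no such group exists. At that moment at most $2q^4R$ groups are not full, which gives the bound on the number of groups.

Let $(B_1,B_1')$ and $(B_2,B_2')$ be adjacent pairs between a group of stage $j-1$ and a group of stage $j$. The second conflict rule forces $B_1'=B_2'$. The first then forces $B_1=B_2$. ■

### Theorem 1

*Proof:* The construction takes polynomial time and creates no loops or parallel arcs. There are at most six requests per word, so $k=O(M/\ell)$. Since $R=O(q^{36})$, the groups of one stage have
$$4R\big(|\mathcal B_j|/R+2q^4R+1\big)=O(M/q^2+q^{76})=O(M/\log M)$$
nodes in total. There are 201 stages, so the node bound holds. It remains to show that a feasible tour exists if and only if a valuation does.

$\Leftarrow$ Take the straight traversals of Lemma 3(1) in every block. They are arc-disjoint by Lemmas 3 and 4. A request with two lanes uses the same track in both, so a link joins its two traversals. Adding the arcs at the nodes $s_i,t_i$ gives a feasible tour.

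$\Rightarrow$ Let $P_1\oplus\dots\oplus P_{2k-1}$ be a feasible tour. For $i<k$, the path $P_{2i}$ uses $(t_i,s_{i+1})$, the only arc leaving $t_i$. Hence the paths $P_{2i-1}$, from $s_i$ to $t_i$, avoid all these arcs. Apart from their first and last arcs, they use only arcs of the grid copies and links. Each link raises the stage by one.

The path of a request with one lane thus uses no link. By Lemma 4, it traverses that lane in the correct copy.

Now consider a request $z^\pm$ with lanes in blocks $B$ and $B'$. Its path uses exactly one link, from the group of $B$ to the group of $B'$. By Lemma 5, this link was created for a main lane $\Lambda$ common to $B$ and $B'$. By Lemma 4, the part before the link lies in the copy of $B$, and the part after it lies in the copy of $B'$.

Column numbers do not decrease in $B$, so $\Lambda$ does not precede $z^\pm$. Row numbers do not decrease in $B'$, so $\Lambda$ does not follow $z^\pm$. Main lanes are ordered in the same way in both grids, so $\Lambda=z^\pm$.

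Every grid therefore has arc-disjoint traversals of all its lanes, and Lemma 3(2) supplies compatible numbers in every block. Suppose that $z$ receives $a$ in its first block and $a'$ in its second. Track numbers do not decrease within a lane and are preserved by links. Applying this to $z^+$ and $z^-$ gives $a\le a'$ and $q+1-a\le q+1-a'$. Thus $a=a'$, and the numbers form a valuation. ■

### Lemma 7

*Proof:* Try to build a carving from the top, keeping $\delta_F(U)\le W+2k$ for every set $U$. Consider a set $U$ with $|U|\ge2$. If $\delta_F(U)\le W$, split off any single node.

Otherwise, for $v\in U$ let $\pi(v)$ count the arcs between $v$ and $V\setminus U$, and put $\pi=0$ outside $U$. Suppose that, for some $X\subseteq U$, fewer than $\min\{\pi(X),\pi(U\setminus X)\}$ arcs run between $X$ and $U\setminus X$. Then both parts are nonempty and have $\delta_F$-value less than $\pi(U)=\delta_F(U)$, so we split $U$ into them.

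By hypothesis the process gets stuck at some $U$. Its weights $\pi$ satisfy the required cut inequality, and $\pi(V)>W$. Lowering weights until $\pi(V)=W$ preserves the inequality. ■

### Lemma 8

*Proof:* Put $p=\omega(V)$ and $g(X)=\omega(X)-\delta_D^+(X)$. The function $g$ is supermodular. Let $Z$ maximize $g$ among the sets with $\omega(Z)\le p/2+\Delta$. Since $g(Z)\ge g(\emptyset)=0$,
$$\omega(Z)\ge2\min\{\omega(Z),p-\omega(Z)\}-\Delta .$$
If $\omega(Z)>p/2$, this yields $p/2+\Delta\ge p-3\Delta$, contrary to $p>8\Delta$. So $\omega(Z)\le p/2$, and then $\omega(Z)\le\Delta$.

If $\omega(X)\le p/2$, then $g(X\cup Z)\le g(Z)$ by the choice of $Z$. Supermodularity gives $g(X)\le g(X\cap Z)\le\omega(X\cap Z)$, that is, $\delta_D^+(X)\ge\omega(X\setminus Z)$.

By complementation, the hypothesis also holds for $\delta_D^-$. We thus obtain $Z'$ with $\omega(Z')\le\Delta$ and $\delta_D^-(X)\ge\omega(X\setminus Z')$ whenever $\omega(X)\le p/2$.

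Discard the ports in $Z\cup Z'$, and let $\omega'$ count the rest. One of $X$ and $V\setminus X$ has $\omega$-value at most $p/2$, so
$$\delta_D^+(X)\ge\min\{\omega'(X),\omega'(V\setminus X)\}\qquad\text{for all }X.$$
Let $U,U'$ be sets of remaining ports of equal size. The excess of $U$ over $U'$ inside $X$ equals the excess of $U'$ over $U$ outside $X$, so it is at most this minimum. Max-flow min-cut gives the required paths. ■

### Lemma 9

*Proof:* The transition matrix of the rounds played so far is doubly stochastic. Let $z_b$ be its column $b$ minus the vector $(1/p,\dots,1/p)$, and put $\Phi=\sum_b\|z_b\|^2$. Then $\sum_bz_b=0$, and initially $\Phi<p$. A round with permutation $\sigma$ replaces $z_b$ by $(z_b+z_{\sigma^{-1}(b)})/2$. It therefore lowers $\Phi$ by
$$\tfrac14\sum_b\|z_b-z_{\sigma^{-1}(b)}\|^2 .$$

Assume $\Phi>0$. Take a standard Gaussian vector $g$, and put $x_b=\langle g,z_b\rangle$ and $Y=\sum_bx_b^2$. We have $\mathbb EY=\Phi$ and, by Minkowski's inequality, $\mathbb EY^2\le3\Phi^2$. Hence $Y\ge\Phi/2$ with probability at least $1/12$. By the Gaussian tail bound, with probability at least $1-p^{-2}$,
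$$(x_a-x_b)^2\le8\ln p\,\|z_a-z_b\|^2\qquad\text{for all }a,b .$$
Since $p^{-2}<1/12$, some $g$ has both properties.

Split $\Omega$ into halves at a median $\theta$ of the numbers $x_b$. For any $\sigma$ exchanging the halves,
$$\sum_b(x_b-x_{\sigma^{-1}(b)})^2\ge2\sum_b(x_b-\theta)^2\ge2Y\ge\Phi ,$$
where the middle step uses $\sum_bx_b=0$. So the round lowers $\Phi$ by at least $\Phi/(32\ln p)$.

After $r$ rounds, $\Phi\le p^{-3}\le1/(4p^2)$. Every matrix entry is then within $1/(2p)$ of $1/p$. ■

### Theorem 6

*Proof:* Let $F$ be the arc set of an irreducible routing, and put $\nu=n+k$. No path of the routing repeats a node, since a closed subpath could be deleted. So each node is incident with at most $2k$ arcs, and $|F|\le\nu^2$. We may therefore assume that $\nu$ exceeds any fixed constant. Set
$$r=\lceil1152\ln^2\nu\rceil,\qquad J=4r+2,\qquad\lambda=16r,\qquad W=1600\,\nu J^2 .$$

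Suppose that $F$ has no carving of width at most $W+2k=O(\nu\log^4\nu)$. Take $\pi$ from Lemma 7 and put $\mu(X)=\min\{\pi(X),\pi(V\setminus X)\}$. Call $X$ *light* if $\pi(X)\le W/2$. We shall construct a routing in $F$ that omits an arc.

Since $F$ is a union of $k$ paths, $|\delta_F^+(X)-\delta_F^-(X)|\le k$. Hence $\delta_F^+(X)\ge(\mu(X)-k)/2$. Also, if $D'$ arises from a digraph $D$ by deleting all arcs with an end in a set $Z$, then
$$\delta_{D'}^+(X)\ge\delta_D^+(X\setminus Z)-\delta_D^-(Z),\qquad\mu(X\setminus Z)\ge\mu(X)-\pi(Z).\tag{1}$$

**Step 1: removing a bottleneck at the terminals.** For $Z\subseteq V$, let $\kappa(Z)$ be the number of maximal subpaths of the routing that avoid $Z$, including subpaths with one node. Then $\kappa(Z)$ equals $\delta_F^+(Z)$ plus the number of paths starting outside $Z$. It also equals $\delta_F^-(Z)$ plus the number of paths ending outside $Z$.

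Choose a light set $Z_0$ minimizing $\kappa$, and put $k'=\kappa(Z_0)\le\kappa(\emptyset)=k$. Then $\delta_F^\pm(Z_0)\le k$, so $\pi(Z_0)=\mu(Z_0)\le2k$.

The $k'$ maximal subpaths avoiding $Z_0$ form a routing of their end pairs $(s_i',t_i')$. Let $F'$ be its arc set, and let $\alpha(X)$ count the indices $i$ with $s_i'\in X$. It suffices to reroute these pairs in a proper subset of $F'$, because the new paths can be substituted into the original routing. By (1),
$$\delta_{F'}^+(X)\ge\mu(X)/2-3\nu\qquad\text{for all }X.\tag{2}$$

We claim that
$$\delta_{F'}^+(X)\ge\alpha(X)\qquad\text{for all light }X.\tag{3}$$
If $X\cup Z_0$ is light, then $k'\le\kappa(X\cup Z_0)=\delta_{F'}^+(X)+k'-\alpha(X)$, as required. Otherwise $\mu(X)=\pi(X)>W/2-2k$, and (2) gives $\delta_{F'}^+(X)\ge k$.

**Step 2: splitting the arcs.** Put each arc of $F'$ independently into one of the classes $F_0,F_1,\dots,F_J$. Class $F_0$ has probability $1/2$, and each other class has probability $1/(2J)$. Apply Chernoff's bound with $y=2\nu$ to every class and every cut. Since $(J+1)2^ne^{-2\nu}<1$, some outcome satisfies, for all $X$ and all $j\ge1$,
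$$\delta_{F_0}^+(X)\ge\frac{\delta_{F'}^+(X)}4-2\nu,\qquad\delta_{F_j}^+(X)\ge\frac{\delta_{F'}^+(X)}{4J}-2\nu.\tag{4}$$

**Step 3: reserving arcs for the sources.** Choose an inclusion-minimal set $H$ with $F_0\subseteq H\subseteq F'$ such that $\delta_H^+(X)\ge\alpha(X)$ for all light $X$. It exists by (3). By (4) and (2), every $X$ satisfies
$$\delta_H^+(X)\le\nu\quad\Longrightarrow\quad\delta_{F'}^+(X)\le12\nu\ \text{ and }\ \mu(X)\le30\nu.\tag{5}$$

Call a light set $X$ *tight* if $\delta_H^+(X)=\alpha(X)$. The empty set is tight, and by (5) every tight set has weight at most $30\nu$. The union and intersection of two tight sets are therefore light, and by submodularity they are tight. So the union $Z$ of all tight sets is tight. By (5), $\pi(Z)\le30\nu$ and $\delta_{F'}^-(Z)\le12\nu+k'\le13\nu$.

By minimality, every arc of $H\setminus F_0$ leaves a tight set, so its tail is in $Z$. For $j\ge1$, obtain $D_j$ from $F_j$ by deleting the arcs with an end in $Z$. Then $H,D_1,\dots,D_J$ are pairwise disjoint. Moreover, (1), (2) and (4) give
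$$\delta_{D_j}^+(X)\ge\frac{(\mu(X)-30\nu)/2-3\nu}{4J}-2\nu-13\nu\ge\frac{\mu(X)}{8J}-20\nu.\tag{6}$$

**Step 4: building a switching network.** Place $\lfloor\pi(v)/(16J)\rfloor$ ports at each node $v$. Their number lies between $100\nu J-n$ and $100\nu J$. By (6), Lemma 8 applies to each $D_j$ with $\Delta=20\nu$. Discard every port discarded in any of these $J$ applications, and one more if needed to make the number even. The remaining set $\Omega$ is linked in every $D_j$, and its size $p$ satisfies
$$59\,\nu J\le p\le100\,\nu J\le\nu^3 .$$
In particular, $r\ge128\ln^2p$.

Play the game of Lemma 9 twice, in rounds $1,\dots,r$ and in rounds $r+1,\dots,2r$. In round $j$, answer the chosen split by joining the first half to the second in $D_{2j-1}$, and the second half to the first in $D_{2j}$. This defines $\sigma_j$ and, for each port $a$, a path $Q_j(a)$ from $a$ to $\sigma_j(a)$. All these paths are arc-disjoint.

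A node carries at most $2k<p$ ports, so some two ports of $\Omega$ lie at different nodes. Join them in one direction in $D_{J-1}$ and in the other direction in $D_J$. This gives a closed path $C$ with at least one arc.

Let $S$ consist of the arcs of $C$ and of all paths $Q_j(a)$. In each round, every port starts one path and ends one path. Hence $S$ has equal in-degree and out-degree at every node. It is also disjoint from $H$.

**Step 5: connecting the terminals to the network.** At each node, form as many disjoint *bundles* of $\lambda$ ports of $\Omega$ as possible. Let $\beta(X)$ count the bundles in $X$. We claim that
$$\delta_H^+(X)+\beta(X)\ge\alpha(X)\qquad\text{for all }X.$$
This is clear if $X$ is light or $\delta_H^+(X)\ge k'$. Otherwise (5) gives $\pi(V\setminus X)\le30\nu$, so at most $\nu$ ports lie outside $X$. Since $\lambda\le4J$,
$$\beta(X)\ge(p-\nu)/\lambda-n\ge14\nu-n\ge k' ,$$
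which proves the claim.

By max-flow min-cut, $H$ contains arc-disjoint paths $P_i^{\rm in}$ from $s_i'$ to the node of a bundle $\Gamma_i$, where $\Gamma_1,\dots,\Gamma_{k'}$ are distinct.

Delete $S$ and these paths from $F'$. In what remains, out-degree minus in-degree at a node $v$ equals the number of bundles $\Gamma_i$ at $v$ minus the number of indices $i$ with $t_i'=v$. Flow decomposition therefore gives a permutation $\rho$ and arc-disjoint paths $P_i^{\rm out}$ in the remainder, from the node of $\Gamma_{\rho(i)}$ to $t_i'$.

**Step 6: realizing the permutation.** For each $i$ independently, choose $a\in\Gamma_i$, $e\in\Omega$ and $b\in\Gamma_{\rho(i)}$ uniformly and independently. Run the first lazy walk from $a$, conditioned to end at $e$. Then run the second lazy walk from $e$, conditioned to end at $b$. Say that the combined walk *uses* $Q_j(x)$ if it moves from $x$ to $\sigma_j(x)$ in round $j$. It uses at most $2r$ such paths.

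Fix $Q=Q_j(x)$, and let $\Pr_a$ refer to the unconditioned lazy walk from $a$ in the game containing round $j$. Double stochasticity gives $\sum_{a\in\Omega}\Pr_a[\text{uses }Q]=1/2$. Each conditioning event has probability at least $1/(2p)$, and the bundles are disjoint. So for $j\le r$,
$$\sum_i\Pr[\text{walk }i\text{ uses }Q]\le\sum_i\sum_{a\in\Gamma_i}\sum_{e\in\Omega}\frac{2p}{\lambda p}\,\Pr\nolimits_a[\text{uses }Q\text{ and ends at }e]\le\frac1\lambda .$$
For $j>r$, the same sum is at most
$$\sum_i\sum_{b\in\Gamma_{\rho(i)}}\sum_{e\in\Omega}\frac{2p}{\lambda p}\,\Pr\nolimits_e[\text{uses }Q\text{ and ends at }b]\le\frac1\lambda .$$

For an unordered pair $i\ne i'$, let $E_{ii'}$ be the event that walks $i$ and $i'$ use a common path $Q_j(x)$. By independence and the bounds above, for each $i$,
$$\sum_{i'\ne i}\Pr[E_{ii'}]\le2r/\lambda=1/8 .$$
The event $E_{ii'}$ is mutually independent of the events that involve neither index. The events involving $i$ or $i'$ have total probability at most $1/4$. By the Local Lemma, some outcome avoids all the events.

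Replace each move by its path $Q_j(x)$. We obtain arc-disjoint paths $P_i^{\rm mid}$ in $S\setminus C$, from the node of $\Gamma_i$ to the node of $\Gamma_{\rho(i)}$. The paths
$$P_i^{\rm in}\oplus P_i^{\rm mid}\oplus P_i^{\rm out},\qquad i=1,\dots,k',$$
route the pairs $(s_i',t_i')$ in $F'$ without using $C$. This contradicts irreducibility. ■

### Theorem 10

*Proof:* By induction on $|U|$, every finite value $f(U,\mathcal D)$ is the length of a family of paths in $G[U]$ that joins the pairs of $\mathcal D$ and respects the capacities. Indeed, the arcs inside $U_1$, those inside $U_2$ and those between them form disjoint sets, and the pieces concatenate as the transition prescribes. A finite output is therefore the length of a feasible tour, which can be recovered by backtracking.

Conversely, suppose the instance is feasible. Among the optimal tours, take one with the fewest arc traversals. Let $F$ contain a separate copy of an arc for each traversal. The $k=N-1$ paths of the tour form a routing with arc set $F$. It is irreducible, because a routing in a proper subset of $F$ would give a feasible tour with fewer traversals and, as lengths are non-negative, no greater length.

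Take the carving given by Theorem 6. For each of its sets $U$, let $\mathcal D_U$ list the end pairs of the maximal subpaths of the $k$ paths inside $U$. There are at most $k+\delta_F^-(U)\le K$ of them. When $U$ splits into $U_1$ and $U_2$, the arcs of these subpaths between the two parts define a transition with lists $\mathcal D_{U_1}$ and $\mathcal D_{U_2}$. By induction, $f(U,\mathcal D_U)$ is at most the length of the tour inside $U$. Taking $U=V$ shows that the output is optimal.

There are $2^nn^{O(K)}$ states. A transition lists at most $2K$ arcs, so each state has $2^nn^{O(K)}$ transitions. The number of choices of $i_1,\dots,i_N$ is at most $\prod_h|T_h|\le2^n$. Since $K=O(n\log^4n)$ and all numbers have polynomial bit length, the time bound follows. ■

### Corollary 11

*Proof:* For part 1, run the assumed algorithm on the instance of Theorem 1, which has $n=O(M/\log M)$ and hence $n\log n=O(M)$. For part 2, follow the assumed reduction by the algorithm of Theorem 10. In the two cases, $n\log^5n$ is $o(M)$ and $O(M^{1-\varepsilon/2})$, respectively. ■
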